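# ON THE STABILITY OF GLOBAL MINIMUM POINTS: COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the main theorem of Corvellec and Motreanu [5], on the homotopical stability of global minimum points of lower semicontinuous functions, is false as stated, already for smooth functions on the real line. We then give a short proof, using Ekeland's principle once, that under its assumptions its conclusion holds if and only if a barrier of mountain pass type is locally bounded above in the parameter. This condition is automatic for jointly continuous real-valued families on spaces with compact closed balls.

**Key words:** *variational principle, slopes, global minima, homotopy, mountain pass*

**Mathematics Subject Classification:** *58E30, 49J52, 49K40*

## 1 Introduction

The persistence of a minimum point along a homotopy of functions was studied by Bobylev and his collaborators (see [9]), and then by Ioffe and Schwartzman [11] for continuous functions on complete metric spaces. For global minima, Corvellec and Motreanu [5, Theorem 4.3] stated an extension to lower semicontinuous functions, with a Palais-Smale type condition on the strong slope and a proof based on Ekeland's principle [8].

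This note comes from an attempt to simplify that proof. **The theorem cannot be proved at its published strength, because it is false**, as is [5, Theorem 4.1], from which it is deduced. Its assumptions allow low values to come in from infinity behind higher and higher ridges. We know of no earlier counterexample or correction.

We therefore prove a corrected theorem. It keeps the lower semicontinuous setting and adds one assumption, a bound on the height of such ridges. This assumption is also necessary, so every family for which the published statement is true is covered. The proof retains the connectedness argument in the parameter from [5], but needs only one lemma and no intermediate theorem. We also verify the added assumption in three concrete cases. One of them is that of jointly continuous real-valued families on $\mathbb R^n$, for which the published statement is thus valid.

Section 2 contains the lemma and the definition of the barrier. In Section 3 we bound the barrier of a continuous function, which is needed only for Corollary 4.5. The counterexamples and the corrected theorem are in Section 4.

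## 2 Ekeland's Principle and the Barrier

Throughout, $(X,d)$ is a nonempty complete metric space. We write $B_\rho(C):=\{x: d(x,C)<\rho\}$ and $[f\le b]:=\{x: f(x)\le b\}$, and similarly for other inequalities. The topological boundary of $U$ is $\partial U$, and we agree that $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

A function $f:X\to\mathbb R\cup\{+\infty\}$ is *proper* if it is finite somewhere, and *coercive* if $[f\le b]$ is bounded for every $b\in\mathbb R$. Its *strong slope* [6] at a point where it is finite is

$$|\nabla f|(x):=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{d(x,y)},$$

read as $0$ if $x$ is isolated.

We use Ekeland's principle [8] in the following form. If $f$ is lower semicontinuous and bounded below, $f(x)<+\infty$, and $\sigma>0$, then some $y\in X$ satisfies

$$f(y)+\sigma d(x,y)\le f(x)\qquad\text{and}\qquad f(y)\le f(w)+\sigma d(w,y)\quad\text{for all }w\in X.$$

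The following consequence is standard. It combines [5, Lemmas 2.2 and 2.4]; for its coercivity part in the smooth case, see [2].

**Lemma 2.1.** *Let $f$ be proper, lower semicontinuous, and bounded below, and let $C\subset X$.*

(a) *If $b\in\mathbb R$ and $0<\sigma<\inf_{[f\le b]\setminus C}|\nabla f|$, then for each $x\in[f\le b]$ there is $y\in C$ with $f(y)+\sigma d(x,y)\le f(x)$.*

(b) *If $C$ is bounded and*

$$\inf_{[f\le b]\setminus C}|\nabla f|>0\qquad\text{for every }b\in\mathbb R,\tag{2.1}$$

*then $f$ is coercive and $\inf_Xf=\inf_Cf$.*

*Proof.* The point $y$ given by Ekeland's principle has $f(y)\le b$ and $|\nabla f|(y)\le\sigma$, so it lies in $C$. This is (a). It gives $\inf_Cf\le f(x)$ and $d(x,C)\le(b-\inf_Xf)/\sigma$ for all $x\in[f\le b]$, whence (b). $\square$

We define the *barrier* of $f$ around $C$ by

$$\beta(f,C):=\sup\Big\{\inf_{\partial U}f:\ U\text{ is bounded and open},\ C\subset U,\ \inf_Uf>\inf_Xf\Big\}.$$

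It measures the ridges that separate $C$ from the lowest values of $f$, as in the mountain pass geometry of Ambrosetti and Rabinowitz [1].

**Remark 2.2.** (a) If $\inf_Cf=\inf_Xf$, no set $U$ qualifies, and $\beta(f,C)=-\infty$.

(b) If $[f\le a]$ is connected and meets $C$, then $\beta(f,C)\le a$. Indeed, an open set $U\supset C$ with $\inf_{\partial U}f>a$ must contain $[f\le a]$, so that $\inf_Uf=\inf_Xf$.

## 3 The Weak Slope and a Bound for the Barrier

Here $f$ is real-valued and continuous. Its *weak slope* $|df|(p)$ [7] is the supremum of the $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $H:B_\delta(p)\times[0,\delta]\to X$ satisfying

$$d(H(x,t),x)\le t,\qquad f(H(x,t))\le f(x)-\sigma t.\tag{3.1}$$

The function $|df|$ is lower semicontinuous, and $|df|\le|\nabla f|$. For a $C^1$ function on a Banach space, both slopes equal $\|f'\|$ (see [7]).

**Lemma 3.1.** *Let $f:X\to\mathbb R$ be continuous, let $a\in\mathbb R$, and assume that*

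$$\inf_{B\cap[f>a]}|df|>0\qquad\text{for every bounded }B\subset X.\tag{3.2}$$

*Then there is a continuous map $\eta:X\to X$ such that:*

(a) *$d(\eta(x),x)\le1$ for all $x$, and $f(\eta(x))<f(x)$ if $f(x)>a$;*

(b) *for every bounded $B$ there is $\sigma>0$ with $f(\eta(x))+\sigma d(\eta(x),x)\le f(x)$ for all $x\in B$;*

(c) *$x$ and $\eta(x)$ lie in the same connected component of $[f\le f(x)]$.*

*Proof.* For each $p\in[f>a]$, choose $\delta_p\le1$ and $H_p$ satisfying (3.1) with $\sigma_p:=\min\{1,|df|(p)/2\}$.

Every metric space has a base $\bigcup_{n\ge1}\mathcal V_n$ such that, for each $n$, every point has a neighborhood meeting at most one member of $\mathcal V_n$ [10, Theorem 4.4.3]. Keep only the members $V$ whose closure lies in some $B_{\delta_p}(p)$, and fix such a $p$ for each of them. These sets still cover $[f>a]$. Put

$$\eta_n(x):=H_p\big(x,\min\{2^{-n},\delta_p,d(x,X\setminus V)\}\big)\qquad\text{if }x\in\overline V,\ V\in\mathcal V_n,$$

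and $\eta_n(x):=x$ at all other points. Locally at most one $V$ is involved, and the formula gives $x$ on $\partial V$. Hence $\eta_n$ is well defined and continuous.

Set $x_0:=x$ and $x_n:=\eta_n(x_{n-1})$. Since $d(x_n,x_{n-1})\le2^{-n}$, the maps $x\mapsto x_n$ converge uniformly to a continuous map $\eta$, with $d(\eta(x),x)\le1$. No step increases $f$, and a step with positive time decreases it strictly. If $x\in V\in\mathcal V_n$, one of the first $n$ steps has positive time. This proves (a).

If $x\in B$, all the centers $p$ that are used lie in $B_2(B)\cap[f>a]$. By (3.2), the corresponding $\sigma_p$ have a lower bound $\sigma>0$ depending only on $B$. Summing the inequalities $\sigma d(x_n,x_{n-1})\le f(x_{n-1})-f(x_n)$ gives (b).

Finally, each step follows a path in the closed set $[f\le f(x)]$, whose components are closed. This gives (c). $\square$

**Theorem 3.2.** *Let $f:X\to\mathbb R$ be continuous, let $a\in\mathbb R$, and let $C\subset[f\le a]$ meet every nonempty subset of $X$ that is both open and closed. If (2.1) and (3.2) hold, then $\beta(f,C)\le a$.*

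*Proof.* Otherwise, there are a real $b>a$ and a bounded open set $U\supset C$ with $f\ge b$ on $\partial U$ and $m:=\inf_Uf>\inf_Xf$. Since $m\le a$, the set $[f<b]$ is the disjoint union of the nonempty open sets

$$U_0:=[f<b]\cap U\supset C\qquad\text{and}\qquad U_1:=[f<b]\setminus\overline U.$$

The map $\eta$ of Lemma 3.1 sends each of them into itself, by (c). Thus $D:=\bigcup_{n\ge0}\eta^{-n}(U_0)$ is open, is disjoint from $U_1$, and satisfies $\eta^{-1}(D)=D$. It follows that $\eta(\partial D)\subset\partial D$.

The nonempty closed set $X\setminus D$ misses $C$, so it is not open. Hence $\partial D\ne\emptyset$. As $\partial D$ misses $U_0\cup U_1$, we have

$$b\le c:=\inf_{\partial D}f<+\infty.$$

Let $g:=f$ on $\overline D$ and $g:=+\infty$ elsewhere. Then $g$ is lower semicontinuous, $g\ge m$, and $|\nabla g|=|\nabla f|$ on the open set $D$, which contains $[g<c]$. Fix $0<\tau<\inf_{[f\le c]\setminus C}|\nabla f|$. Lemma 2.1 (a), applied to $g$ at the level $f(x)$, shows that

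$$x\in D,\ f(x)<c\quad\Longrightarrow\quad d(x,C)\le R:=(c-m)/\tau.\tag{3.3}$$

Let $\sigma$ be given by Lemma 3.1 (b) for the bounded set $B:=\{x:d(x,C)\le R+3\}$, and pick $x\in\partial D$ with $f(x)<c+\sigma$. The orbit of $x$ under $\eta$ stays in $\partial D\cap[f<c+\sigma]$. If it stayed in $B$, its steps would be summable, and it would converge to a fixed point of $\eta$ in $\partial D\subset[f>a]$, contrary to Lemma 3.1 (a). So some iterate lies outside $B$, and near it we find $y\in D\setminus B$ with $f(y)<c+\sigma$.

The points $y_n:=\eta^n(y)$ stay in $D$ and eventually reach $U_0$, where $d(\cdot,C)\le R$ by (3.3). Let $j$ be the first index with $d(y_j,C)\le R+1$, and let $i\le j$ be the least index such that $y_i,\dots,y_j\in B$. The steps have length at most $1$, so $d(y_i,C)>R+2$ and $d(y_j,C)>R$. In particular $d(y_i,y_j)>1$, and

$$f(y_j)\le f(y_i)-\sigma d(y_i,y_j)<(c+\sigma)-\sigma=c.$$

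Thus $y_j$ contradicts (3.3). $\square$

**Remark 3.3.** Theorem 3.2 is a variant of the metric mountain pass theorems of [4, 12], with the weak slope controlled only on bounded sets. Gluing local deformations by paracompactness is the method of [4, 7], and the summation along orbits is the familiar argument for continuous maps satisfying Caristi's inequality [3]. For a related use of mountain pass arguments, to prove that sublevel sets in $\mathbb R^n$ are connected, see [13].

## 4 Stability of Global Minimum Points

Let $(f_\lambda)_{\lambda\in[0,1[}$ be proper, lower semicontinuous functions from $X$ to $\mathbb R\cup\{+\infty\}$. Let $K_\lambda$ be the set where the weak slope of $f_\lambda$ vanishes. Its definition for discontinuous functions is given in [5, Section 3]. We shall not need it, since Theorem 4.3 holds for any sets $K_\lambda$ with the properties below.

A family of numbers or sets is *locally bounded* if it is uniformly bounded for $\lambda\in[0,\mu]$, for each $\mu<1$. The assumptions of [5, Theorem 4.3] are as follows, where $\lambda_h\to\lambda$ denotes any sequence converging in $[0,1[$.

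- **(f.1)** If $f_\lambda(x)<+\infty$, then $f_{\lambda_h}(x_h)\to f_\lambda(x)$ for some sequence $(x_h)$ in $X$.
- **(f.2)** $\liminf_h\inf_Bf_{\lambda_h}\ge\inf_Bf_\lambda$ for every bounded $B\subset X$.
- **(k.1)** The family $(K_\lambda)$ is locally bounded.
- **(k.2)** There are points $z_\lambda\in K_\lambda$ with $f_\lambda(z_\lambda)=\lim_{\rho\downarrow0}\inf_{B_\rho(K_\lambda)}f_\lambda$, and these values are locally bounded in $\mathbb R$.
- **(k.3)** For all $\lambda$ and all $\rho>0$, (2.1) holds with $f=f_\lambda$ and $C=B_\rho(K_\lambda)$.

The assertion about the endpoint involves a further function $f_1$.

- **(f.3)** Whenever $\lambda_h\to1$ with $\lambda_h<1$, and for each $x\in X$, we have $\liminf_hf_{\lambda_h}(x_h)\ge f_1(x)$ for all sequences $x_h\to x$, and $f_{\lambda_h}(x_h)\to f_1(x)$ for at least one of them.

The claim of [5, Theorem 4.3] is that, under the first five assumptions, if $z_0$ minimizes $f_0$ on $X$ then $z_\lambda$ minimizes $f_\lambda$ on $X$ for all $\lambda<1$. The same is claimed for $\lambda=1$ when (f.3) holds and $z_\lambda\to z_1$. Both assertions fail.

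**Example 4.1.** Let $X:=\mathbb R$, $z_\lambda:=0$, and

$$f_0(x):=x^2,\qquad f_\lambda(x):=\frac{x^2}{\lambda(\lambda+x^2)}-x^2\quad(0<\lambda\le1).$$

For $\lambda>0$ we have $f_\lambda'(x)=2x\big((\lambda+x^2)^{-2}-1\big)$. So $K_0=\{0\}$, while for $0<\lambda<1$ we get $K_\lambda=\{0,\pm\sqrt{1-\lambda}\}$, with critical values $0$ and $(1-\lambda)^2/\lambda$. This gives (k.1) and (k.2). Each $|f_\lambda'|$ is continuous and tends to $+\infty$ as $|x|\to\infty$, which gives (k.3).

Joint continuity on $]0,1]\times\mathbb R$ gives (f.3), as well as (f.1) and (f.2) at every $\lambda>0$. At the parameter $0$, (f.1) holds because $f_\lambda$ takes all values in $[0,(1-\lambda)^2/\lambda]$. Also (f.2) holds there, because $f_\lambda\ge f_0$ on $[-R,R]$ as soon as $2\lambda(\lambda+R^2)\le1$.

Thus all the assumptions hold, and $0$ minimizes $f_0$. Yet $\inf_{\mathbb R}f_\lambda=-\infty$ for every $\lambda>0$, and $0$ is the strict global *maximum* point of $f_1(x)=-x^4/(1+x^2)$.

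Even Lipschitz dependence on the parameter, on bounded sets, does not rescue the statement.

**Example 4.2.** Let $X$ be the real Hilbert space $L^2(0,1)$, let $(Ax)(t):=(1+t)x(t)$, and set $z_\lambda:=0$ and

$$f_0(x):=\langle Ax,x\rangle,\qquad f_\lambda(x):=\min\{\langle Ax,x\rangle,\ \lambda^{-1}-\|x\|^2\}\quad(0<\lambda\le1).$$

For $\|x\|\le R$, we may replace $\lambda^{-1}$ by $\min\{\lambda^{-1},3R^2\}$, read as $3R^2$ when $\lambda=0$. Hence $(\lambda,x)\mapsto f_\lambda(x)$ is Lipschitz on bounded subsets of $[0,1]\times X$, and (f.1)–(f.3) hold.

Let $x\ne0$. Since $A$ has no eigenvector, there is a unit vector $v$ with $\langle Ax,v\rangle<0<\langle x,v\rangle$. Near $x$, both functions in the minimum decrease in the direction $v$ at a uniform positive rate. The map $H(y,t):=y+tv$ therefore shows that $|df_\lambda|(x)>0$. As $0$ is a local minimum point, $K_\lambda=\{0\}$, and (k.1) and (k.2) hold.

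The strong slope of a minimum of two functions is at least that of either function attaining it at the given point. Hence $|\nabla f_\lambda|(x)\ge2\|x\|$, and (k.3) holds. Again $0$ minimizes $f_0$, while $\inf_Xf_\lambda=-\infty$ for every $\lambda>0$.

The assumption that we add is the following.

- **(f.4)** For each $\mu\in[0,1[$ there is a bounded set $C\subset X$ with $\sup_{\lambda\le\mu}\beta(f_\lambda,C)<+\infty$.

We can now state our main result.

**Theorem 4.3.** *Let $(f_\lambda)_{\lambda\in[0,1[}$ be proper, lower semicontinuous functions on a complete metric space $X$, satisfying (f.1), (f.2), and (k.1)–(k.3), and let $z_0$ be a global minimum point of $f_0$. Then $z_\lambda$ is a global minimum point of $f_\lambda$ for every $\lambda\in[0,1[$ if and only if (f.4) holds. In that case, if (f.3) holds and $z_\lambda\to z_1$ as $\lambda\to1$, then $z_1$ is a global minimum point of $f_1$.*

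*Proof.* For necessity, take $C:=\{z_\lambda:\lambda\le\mu\}$ and use (k.1) and Remark 2.2 (a).

Assume (f.4), and let $\Lambda$ be the set of $\lambda\in[0,1[$ for which $f_\lambda$ is bounded below. Then $0\in\Lambda$. Applying Lemma 2.1 (b) with $C:=B_\rho(K_\lambda)$ and letting $\rho\to0$, we obtain

$$\lambda\in\Lambda\quad\Longrightarrow\quad f_\lambda\text{ is coercive and }\inf_Xf_\lambda=f_\lambda(z_\lambda).\tag{4.1}$$

It thus suffices to show that $\Lambda$ is closed and open in $[0,1[$. Let $\lambda_h\to\lambda$ in $[0,1[$.

Suppose that all $\lambda_h\in\Lambda$. By (4.1) and (k.2), the functions $f_{\lambda_h}$ have a common real lower bound. By (f.1), it is also a lower bound for $f_\lambda$. So $\lambda\in\Lambda$.

Suppose that $\lambda\in\Lambda$. By (f.4), there are a bounded set $C$ and a real $b$ with $\beta(f_{\lambda_h},C)\le b$ for all $h$. By (4.1), some open ball $U$ contains $C\cup[f_\lambda\le b+1]$. Applying (f.2) to $\partial U$ and to $U$, we get

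$$\inf_{\partial U}f_{\lambda_h}>b\qquad\text{and}\qquad\inf_Uf_{\lambda_h}>-\infty\qquad\text{for large }h.$$

By the definition of $\beta$, the first inequality forces $\inf_Xf_{\lambda_h}=\inf_Uf_{\lambda_h}$. The second then gives $\lambda_h\in\Lambda$. Hence $\Lambda=[0,1[$.

For the last assertion, let $x\in X$ and $\lambda_h\uparrow1$, and choose $x_h$ with $f_{\lambda_h}(x_h)\to f_1(x)$. By (f.3),

$$f_1(z_1)\le\liminf_hf_{\lambda_h}(z_{\lambda_h})\le\lim_hf_{\lambda_h}(x_h)=f_1(x).\qquad\square$$

**Remark 4.4.** (a) The set $\Lambda$ and the proof that it is closed come from [5]. The error there lies in the proof that $\Lambda$ is open. A point $x$ is fixed first, and the lower bound for $f_{\lambda_h}(x)$ is obtained beyond an index that depends on $x$. Openness requires one index for all $x$. In Example 4.1, for $x\ne0$ and $\lambda>0$, we have $f_\lambda(x)\ge0$ exactly when $\lambda(\lambda+x^2)\le1$, so no such index exists.

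(b) In [5, Theorem 4.1], assumptions (k.1)–(k.3) are replaced by the following: sets $C_\lambda$ and the values $\inf_{C_\lambda}f_\lambda$ are locally bounded, and each pair $(f_\lambda,C_\lambda)$ satisfies (2.1). The claim is that $\inf_Xf_\lambda=\inf_{C_\lambda}f_\lambda$ for all $\lambda$ if this holds at $0$. Example 4.1 with $C_\lambda:=[-2,2]$ refutes it. Here too (f.4) is necessary and sufficient. The proof above applies with $\inf_{C_\lambda}f_\lambda$ in place of $f_\lambda(z_\lambda)$, using $C_\lambda$ in Lemma 2.1 (b), and $C:=\bigcup_{\lambda\le\mu}C_\lambda$ for necessity.

(c) In Theorem 4.3, one may replace (f.4) by the requirement that (f.2) also hold for $B=X$. This makes $\Lambda$ open at once. Conversely, it follows from the conclusion by applying (f.2) to the bounded set $\{z_{\lambda_h}:h\in\mathbb N\}$.

The necessity of (f.4) only certifies that no true case of the published statement has been lost. The next result gives conditions that can be checked without knowing the infima.

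**Corollary 4.5.** *Assume (f.1), (f.2), and (k.1)–(k.3), and let $z_0$ be a global minimum point of $f_0$. Then (f.4), and hence the conclusions of Theorem 4.3, hold in each of the following cases.*

(a) *There are locally bounded reals $a_\lambda\ge f_\lambda(z_\lambda)$ such that each $[f_\lambda\le a_\lambda]$ is connected.*

(b) *Each $f_\lambda$ is real-valued and continuous, and for every $\mu\in[0,1[$ and every bounded $B\subset X$,*

$$\sup_{\lambda\le\mu}\,\sup_Bf_\lambda<+\infty\qquad\text{and}\qquad\inf_{B\setminus B_1(K_\mu)}|df_\mu|>0.\tag{4.2}$$

(c) *The closed balls of $X$ are compact, and $(\lambda,x)\mapsto f_\lambda(x)$ is real-valued and continuous on $[0,1[\,\times X$.*

*Proof.* Fix $\mu<1$, and let $C:=\bigcup_{\lambda\le\mu}B_1(K_\lambda)$, which is bounded by (k.1).

In case (a), Remark 2.2 (b) gives $\beta(f_\lambda,C)\le a_\lambda$ for $\lambda\le\mu$.

In case (b), let $a:=\sup_{\lambda\le\mu}\sup_Cf_\lambda\in\mathbb R$. For $\lambda\le\mu$, the function $f_\lambda$ satisfies (2.1) by (k.3), and (3.2) by (4.2). Let $Y\subset X$ be nonempty, open, and closed. Lemma 2.1 (a), applied to the function equal to $f_0$ on $Y$ and to $+\infty$ elsewhere, shows that $Y$ meets $C$. Theorem 3.2 now gives $\beta(f_\lambda,C)\le a$ for $\lambda\le\mu$.

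Case (c) is contained in (b). The first part of (4.2) follows from compactness. The second holds because $|df_\mu|$ is lower semicontinuous and positive on the compact set $\overline B\setminus B_1(K_\mu)$. $\square$

**Remark 4.6.** Neither part of (4.2) can be omitted: Example 4.1 satisfies the second, and Example 4.2 satisfies the first.

For the comparison with Ioffe and Schwartzman [11, Theorem 6], we rely on the account in [5, Remark 4.4]. There, $X$ is connected, the family is uniformly continuous and bounded on the sets $[0,\mu]\times B$ with $\mu<1$ and $B$ bounded, and (k.3) is imposed on the weak slope. These assumptions imply (f.1), (f.2), (k.3), and (4.2). Our examples therefore do not affect that result. Corollary 4.5 (b) recovers it without connectedness of $X$, and with the weak slope controlled only on bounded sets.
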